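# The worst-case sample complexity of bandlimited regression on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many uniformly random, noisy samples are needed to estimate a bandlimited function on a known compact manifold at the parametric rate. If the effective dimension is $p$, the standard guarantee requires order $p\log p$ samples. We show that, over manifolds with bounded curvature and injectivity radius bounded below, the exact order is $p\log p/\log\log p$ in every dimension $m\ge3$. For surfaces with polynomial volume growth it is $p\sqrt{\log p}$. Above these thresholds, least squares attains the parametric rate. A constant factor below them, there are manifolds on which every estimator has error larger than any prescribed power of $p$. Both thresholds come from a sharp uncertainty principle: the least fraction of its energy that a bandlimited function can leave outside a set of volume $L$ is $\exp(-\Theta(L^2))$ on surfaces and $\exp(-e^{\Theta(L)})$ in higher dimensions.

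## 1 Introduction

Random samples are never spread evenly. If a domain is divided into $p$ equal parts, it takes about $p\log p$ uniform samples to visit all of them, and this quantity appears in many recovery guarantees. McRae, Romberg and Davenport [1] give such a guarantee for $\Omega$-bandlimited functions on an $m$-dimensional manifold $\mathcal M$. With effective dimension $p\approx\operatorname{vol}(\mathcal M)\Omega^m$ and noise variance $\sigma^2$, they obtain
$$\frac{\|\hat f-f^*\|_{L_2}^2}{\operatorname{vol}(\mathcal M)}\lesssim\frac pn\sigma^2\qquad\text{when } n\gtrsim p\log p,$$
and they argue that the logarithm is needed in general. Our goal is to find how far the sample requirement can be lowered in a guarantee that, like theirs, is uniform over manifolds with controlled local geometry.

A heuristic calculation on the circle shows what matters. With $\rho$ samples per wavelength, a given arc of $L$ wavelengths is empty with probability about $e^{-\rho L}$. A bandlimited function can hide in such an arc, up to a tail of size $e^{-cL}$, so long gaps make the problem ill-conditioned. However, the estimation error is a sum over all directions. Once $\rho$ is a large constant, the rarity of long gaps outweighs the damage that each one does. We should therefore expect the sample complexity to depend on how well a bandlimited function can hide in a set of given volume.

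Our first contribution (Theorem 1) answers this geometric question. On a curved manifold the tail can be far smaller than on the circle, even if the curvature is tiny at the scale of a wavelength. The optimal decay is Gaussian in the volume for $m=2$ and doubly exponential for $m\ge3$.

Our second contribution is the resulting sample complexity,
$$n\asymp p\,\psi_m(p),\qquad \psi_m(p)=\begin{cases}\sqrt{\log p},&m=2,\\[2pt] \dfrac{\log p}{\log\log p},&m\ge3.\end{cases}$$
Theorem 2 is the lower bound, which holds for all estimators. In particular, for $m\ge3$, the requirement in [1] cannot be improved by more than a factor of order $\log\log p$. Theorem 3 is the matching upper bound. For surfaces it assumes polynomial volume growth, without which we obtain $p(\log p)^{4/5}$.

Section 2 sets up the problem, Section 3 discusses earlier work, and Section 4 states the results. All proofs are in the appendices. The main technical steps are a construction of eigenfunctions with Gaussian decay on surfaces (Lemma 1), a matching lower bound for powers of the Laplacian (Lemma 3), and a count of the small eigenvalues of the sampling operator (Lemma 4).

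## 2 Framework and notation

### 2.1 Bandlimited functions

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$. Its Laplacian $\Delta=-\operatorname{div}\nabla$ has eigenvalues $\lambda_\ell\ge0$ and orthonormal eigenfunctions $u_\ell$. We write $\|\cdot\|$ for the $L_2$ norm with respect to volume, and set
$$\mathcal H=\operatorname{span}\{u_\ell:\lambda_\ell\le\Omega^2\},\qquad d_\Omega=\dim\mathcal H,\qquad p=\operatorname{vol}(\mathcal M)\,\Omega^m .$$
Up to a factor depending on $m$, this $p$ is the effective dimension of [1]. The problem is scale invariant, so we take $\Omega=1$ in all proofs. Unless stated otherwise, the positive constants $C,c$ depend only on $m$, and they may change from line to line.

### 2.2 Least squares and the sampling operator

We observe $Y_i=f^*(X_i)+\xi_i$ for $i=1,\dots,n$, where $f^*\in\mathcal H$. The sampling operator $G$ on $\mathcal H$ is defined by the quadratic form
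$$G(f)=\langle Gf,f\rangle=\sum_{i=1}^n f(X_i)^2 .$$
Suppose that $G$ is invertible and that the noise is independent and centered with variance $\sigma^2$. Then the least-squares estimate over $\mathcal H$, which is the bandlimited kernel estimate of [1], satisfies
$$\mathbf E\big[\|\hat f-f^*\|^2\mid X_1,\dots,X_n\big]=\sigma^2\operatorname{tr}G^{-1}.\tag{1}$$

## 3 Related work

### 3.1 Random sampling and least squares

The $p\log p$ guarantees in [1, 2] bound the smallest eigenvalue of $G$ by the matrix Chernoff inequality [3]. Earlier bounds for the torus are in [4]. The coupon collector argument in [1] explains why the logarithm is needed for $G$ to be well-conditioned. It does not show that (1) is large, and Theorem 3 shows that $o(p\log p)$ samples suffice, on tori as elsewhere.

Mourtada [5] identifies the minimax risk of linear regression with the trace of the inverse sample covariance, and he bounds it under a small-ball condition. That condition is not uniform in $p$ for bandlimited spaces. Closest to us in spirit is Weinberger [6], who derives sharp thresholds for the parametric rate from an uncertainty principle for polynomials on the Boolean cube. We know of no earlier superlinear lower bound for all estimators on manifolds of bounded geometry, and of no uniform upper bound below $p\log p$.

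Our upper bound borrows the iterative reconstruction method of Feichtinger and Gröchenig [7] and the $\epsilon$-net theorem [8].

### 3.2 Unique continuation and rapidly decaying eigenfunctions

Logunov and Malinnikova [9] proved propagation of smallness from measurable sets. Burq and Moyano [10] applied it to sums of eigenfunctions, and Deleporte, Lagacé and Rouveyrol [11] made the resulting inequality uniform under curvature bounds. Our doubly exponential lower bound is their argument with the dependence on the size of the gap made explicit.

The Gaussian bound on surfaces requires a different proof. It starts from a Carleman estimate with a subharmonic weight, a classical two-dimensional tool (see [12]). The additional difficulty is that a bandlimited function satisfies no second-order equation.

For $m\ge3$, our examples use the eigenfunctions of Sol-manifolds computed by Bolsinov, Dullin and Veselov [13]. Krymskii, Logunov and Pagano [14] obtain doubly exponential decay on $\mathbb T^2\times\mathbf R$ for operators with uniformly $C^1$ coefficients. Our surfaces appear to be new. Their construction uses two classical ideas: differentials with purely imaginary periods (the Boutroux condition), and defining a metric by prescribing a conjugate one-form, as in Calabi [15].

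## 4 Main theoretical results

### 4.1 Concentration of bandlimited functions

We assume that the manifold is well-behaved at the scale of a wavelength.

**Assumption 1.** For some $\epsilon\in(0,1]$, the sectional curvatures lie in $[-\epsilon^2\Omega^2,\epsilon^2\Omega^2]$, and the injectivity radius is at least $1/(\epsilon\Omega)$.

This implies $d_\Omega\le Cp$ (see Appendix B). For small $\epsilon$ it also implies the curvature hypothesis of [1, Theorem 3]. No injectivity radius appears in [1], but a condition of this kind is needed there too: a very small flat torus has $d_\Omega=1$ and $p$ arbitrarily close to zero.

For the sharp upper bound on surfaces we need one more condition.

**Assumption 2.** For some $D$, we have $\Omega^m\operatorname{vol}B(x,R)\le(2+\Omega R)^D$ for all $x$ and $R$.

Define
$$\Phi_2(L)=L^2,\qquad \Phi_m(L)=e^L\quad(m\ge3).$$
Our examples are supplied by the following construction.

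**Lemma 1.** *For all integers $N,L\ge C$, there is a closed, connected $m$-manifold with these properties:*

1. *Its sectional curvatures lie in $[-C,C]$, its injectivity radius is at least $c$, its volume lies in $[cNL,CNL]$, and $\operatorname{vol}B(x,R)\le CR^m$ for all $x,R$.*
2. *It contains $N$ disjoint sets of volume at most $CL$. Each supports a smooth function $g$ such that, for some $\lambda\in[0,C]$,*
$$\|g\|=1,\qquad\|(\Delta-\lambda)g\|\le e^{-\Phi_m(cL)}.$$

These rates of concentration are the best possible.

**Theorem 1.**

1. *Suppose Assumption 1 holds, $1\le L\le cp$, and $E\subset\mathcal M$ is measurable with $\Omega^m\operatorname{vol}(E)\le L$. Then every $f\in\mathcal H$ satisfies*
$$\int_{\mathcal M\setminus E}f^2\ge e^{-\Phi_m(CL)}\|f\|^2 .$$
2. *Fix $\epsilon\in(0,1]$. There is $c=c(m,\epsilon)>0$ such that, for all large $L$, there are manifolds satisfying Assumptions 1 and 2, with $D=D(m)$ and $p$ arbitrarily large, on which some such $E$ and some nonzero $f\in\mathcal H$ satisfy*
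$$\int_{\mathcal M\setminus E}f^2\le e^{-\Phi_m(cL)}\|f\|^2 .$$

### 4.2 Sample complexity

**Assumption 3.** The $X_i$ are i.i.d. and uniform on $\mathcal M$. The $\xi_i$ are i.i.d., independent of the $X_i$, and centered with variance $\sigma^2>0$.

The largest gap in the sample has volume about $(p/n)\log p$. It becomes dangerous when a function can hide in it up to a polynomially small tail, which happens at volume about $\Phi_m^{-1}(\log p)$. Equating the two suggests the threshold $n/p\approx\log p/\Phi_m^{-1}(\log p)=\psi_m(p)$. The next two theorems confirm this.

**Theorem 2.** *Fix $m\ge2$, $\epsilon\in(0,1]$ and $a\ge1$. There is $c=c(m,\epsilon,a)>0$ such that, for every sufficiently large $p$, there is a manifold of effective dimension $p$ satisfying Assumptions 1 and 2, with $D=D(m)$, on which the following holds. Under Assumption 3 with Gaussian noise, if*
$$n\le c\,p\,\psi_m(p),$$
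*then for every estimator $\hat f$ there is $f^*\in\mathcal H$ such that, with probability at least $1-1/p$,*
$$\frac{\|\hat f-f^*\|^2}{\operatorname{vol}(\mathcal M)}\ge p^a\sigma^2 .$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold and $p\ge16$. If $m=2$, suppose also that Assumption 2 holds, and allow $C$ to depend on $D$. If*
$$n\ge C\,p\,\psi_m(p),$$
*then, with probability at least $1-e^{-cn/p}$ over the sample locations, least squares satisfies, for all $f^*\in\mathcal H$,*
$$\frac{\mathbf E\big[\|\hat f-f^*\|^2\mid X_1,\dots,X_n\big]}{\operatorname{vol}(\mathcal M)}\le\frac{3d_\Omega}{n}\sigma^2 .$$
*For $m=2$ without Assumption 2, the same conclusion holds if $n\ge Cp(\log p)^{4/5}$.*

Thus a change in $n$ by a constant factor takes the worst-case error from $p^a\sigma^2$ to the parametric rate. For $m\ge3$, the hard examples are quite regular: up to a bounded change of scale, they are cyclic covers of a single locally homogeneous manifold.

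As in [1, Theorem 3], we place no bound on $\|f^*\|$. The lower bound uses a prior whose signal-to-noise ratio is polynomial in $p$. The manifold in Theorem 2 varies with $p$, so the theorem concerns uniform guarantees and not the limit $\Omega\to\infty$ on a fixed manifold.

Two questions remain open. We do not know whether Theorem 3 needs the lower curvature bound. For surfaces of unrestricted volume growth, we only place the exponent of $\log p$ between $1/2$ and $4/5$.

## Broader impact

This work is theoretical. It shows that two domains with the same effective dimension and the same local geometric bounds need not be equally easy to sample, and it quantifies the worst case. We foresee no direct societal risks.

## A Construction of the examples (Lemma 1)

### A.1 Dimensions three and higher

Let $M=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with eigenvalues $\gamma>1$ and $\gamma^{-1}$. Give $(\mathbf R^2/\mathbf Z^2)\times\mathbf R$ the metric $|M^{-t}dx|^2+dt^2$, whose volume element is $dx\,dt$. The map $(x,t)\mapsto(Mx,t+1)$ is an isometry.

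The quotient by the $2NL$-th power of this map has volume $2NL$. It covers a fixed closed manifold, which gives the bounds on curvature and injectivity radius. Balls of radius $R$ have volume at most $\min(CR^3,2R)$. The quotient contains $N$ disjoint isometric copies of the slab $\{|t|<L\}$.

As in [13], the function $\phi(t)\cos(2\pi x_1)$ is an eigenfunction on the infinite cover when
$$-\phi''+4\pi^2|M^te_1|^2\phi=\lambda\phi .$$
Since $e_1$ is not an eigenvector of $M$, the potential is at least $c\gamma^{2|t|}$. Let $\phi>0$ be the ground state. For large $t$ it is convex and decreases to zero, and $\phi''\ge c^2\gamma^{2t}\phi$ on $[t,\infty)$. The maximum principle and convexity give
$$\phi(t+1)\le e^{-c\gamma^t}\phi(t),\qquad|\phi'(t+1)|\le\phi(t).$$
The same holds as $t\to-\infty$. Cutting $\phi$ off in $L-1<|t|<L$ and normalizing gives $g$, with error at most $\exp(-e^{cL})$. For $m>3$, take the product with a fixed flat torus.

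### A.2 Surfaces

We build a chain of tori carrying a harmonic function whose rate of decay increases at each handle. We then perturb the metric to make this function an eigenfunction.

**Step 1: a harmonic function on each torus.** For $j\ge1$ and $\alpha\in[\pi/6,5\pi/6]$, put $q(\zeta)=1-2\zeta\cos\alpha+\zeta^2$. Let $\Sigma_j$ be the elliptic curve $w^2=\zeta q(\zeta)$, with the flat metric $|d\zeta/w|^2$ and the involution $\iota:w\mapsto-w$. We call a function or form *odd* if $\iota$ changes its sign.

The odd form $\omega_j=\zeta^j\,d\zeta/w$ has no zeros or poles except over $\zeta=0$ and $\zeta=\infty$. Its integral from $0$ to $e^{i\alpha}$ is, up to sign,
$$I_j(\alpha)=e^{i(j+1/2)\alpha}\int_0^1s^{j-1/2}(1-s)^{-1/2}(1-se^{2i\alpha})^{-1/2}\,ds .$$
The last integral has argument in $(-\pi/4,\pi/4)$. As $\alpha$ crosses $[\pi/6,5\pi/6]$, the argument of $I_1$ therefore passes through $\pi/2$. For $j\ge2$, the argument of $I_j$ increases by more than $\pi$. So we can choose $\alpha=\alpha_j$ with $\operatorname{Re}I_j=0$.

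The lifts of the segments $[0,e^{\pm i\alpha}]$ generate the homology of $\Sigma_j\setminus\{\infty\}$, and their periods are $\pm2I_j$ and $\pm2\overline{I_j}$. Hence
$$v_j=\operatorname{Re}\int_0\omega_j$$
is a single-valued, odd, harmonic function. On any fixed bounded range of $\log|\zeta|$, uniformly in $j$,
$$|dv_j|=|\zeta|^j,\qquad|\nabla^kv_j|+|\nabla^kdv_j|\le C_kj^k|\zeta|^j\quad(k\ge0).\tag{2}$$
The derivative bounds follow from the formula for $\omega_j$. For the bound on $v_j$ itself, integrate along a ray and use $|q(\zeta)|\ge\frac12\big|1-|\zeta|\big|$.

Expand $q^{-1/2}=\sum_kP_k\zeta^k$. The Legendre coefficients satisfy $P_0=1$ and $|P_k|\le1$. Near $0$ and $\infty$ respectively, define
$$z_j=\zeta^{1/2}\Big(\sum_k\tfrac{j+1/2}{j+1/2+k}P_k\zeta^k\Big)^{\frac1{2j+1}},\qquad Z_j=\zeta^{1/2}\Big(\sum_k\tfrac{j-1/2}{j-1/2-k}P_k\zeta^{-k}\Big)^{\frac1{2j-1}}.$$
The coefficients of both series are at most $1+2k$ in modulus. So $z_j$ and $1/Z_j$ are holomorphic coordinates on neighborhoods of fixed size, with bounds uniform in $j$. Integrating term by term gives
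$$v_j=\frac{\operatorname{Re}z_j^{2j+1}}{j+1/2}\ \text{ near }0,\qquad v_j=\frac{\operatorname{Re}Z_j^{2j-1}}{j-1/2}\ \text{ near }\infty.\tag{3}$$
There is no constant term in the second formula because $v_j$ is odd.

**Step 2: gluing.** Let $\lambda=c_0L^{-2}$, where the small constant $c_0$ is chosen in Step 4. Let $\Sigma_0$ be the flat torus $(\mathbf R/2\pi\lambda^{-1/2}\mathbf Z)\times(\mathbf R/2\pi\mathbf Z)$, and put
$$\iota(x,y)=(-x,-y),\qquad v_0=2\lambda^{-1/2}\sin(\lambda^{1/2}x).$$
Then $\Delta v_0=\lambda v_0$. In the coordinate $z_0=v_0/2+iy$ near the origin, the first formula in (3) holds for $j=0$.

Fix a large absolute constant $R$. Form $B_j$ by removing $\{|z_j|\le1/(2R)\}$ from $\Sigma_j$, and also $\{|Z_j|\ge2R\}$ if $j\ge1$. For $0\le j<L$, glue $B_j$ to $B_{j+1}$ by
$$Z_{j+1}=R^2z_j\qquad\text{on the annulus }1/(2R)<|z_j|<2/R .$$
The gluing commutes with $\iota$. By (3), the functions $R^{-2j^2}v_j$ agree on the overlaps, so they define a single function $u$.

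We give $B_1\cup\dots\cup B_L$ a reference metric $\mathsf g_0$. Start from the flat metrics on these pieces and from the metric $|dz_0|^2/\cos(\lambda^{1/2}x)$ on the first annulus, which has area form $dx\wedge dy$. Patch them with radial cutoffs in the halves $|z_j|<1/R$ of the annuli.

The metric $\mathsf g_0$ is conformal and $\iota$-invariant. It has uniform bounds on all derivatives in charts of fixed size, because the $\alpha_j$ lie in a compact interval. Write $dA$ for its area form. The function $u$ is $\mathsf g_0$-harmonic, and
$$W:=|du|\asymp R^{-2j^2}|\zeta|^j\quad\text{on }B_j .$$
Call a tensor *controlled* if its $k$-th derivatives are at most $C_kL^kW$ for every $k\ge0$. By (2), both $u$ and $du$ are controlled.

**Step 3: a controlled one-form $\beta$ with $d\beta=u\,dA$.** We first work on a single $B_j$ with $j\ge1$. Write $\zeta=e^{h+i\theta}$, so that $B_j\subset\{|h|\le h_0\}$ for a fixed $h_0$. Extend $u$ to $\Sigma_j\setminus\{\infty\}$ as $R^{-2j^2}v_j$, and extend $dA$ to a smooth invariant form with uniform bounds. Since $W\asymp R^{-2j^2}e^{jh}$, integration along bounded coordinate segments on which $h$ increases preserves control.

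Over the sector $|\theta-\alpha|<1/4$, use the coordinate $s+it$ defined by $(s+it)^2=h+i(\theta-\alpha)$. Write $u\,dA=b\,ds\wedge dt$, and set
$$\beta_+=\Big(\int_0^sb(s',t)\,ds'\Big)dt .$$
The segment of integration stays in the sector, and $h=s'^2-t^2$ increases along it. Thus $\beta_+$ is a controlled primitive of $u\,dA$. Define $\beta_-$ in the same way near $\theta=-\alpha$.

Let $\chi_\pm(\theta)$ be cutoffs supported in these two disjoint sectors and equal to one near $\pm\alpha$. The remainder
$$u\,dA-\sum_\pm d(\chi_\pm\beta_\pm)=(1-\chi_+-\chi_-)\,u\,dA-\sum_\pm d\chi_\pm\wedge\beta_\pm$$
is controlled, and it vanishes near the two rays through the branch points. Write it as $b_1\,dh\wedge d\theta$. Integrating along lifts of rays gives its controlled primitive $\big(\int_{-h_0}^hb_1\,dh'\big)d\theta$. Adding $\sum_\pm\chi_\pm\beta_\pm$ and taking the odd part, we obtain an odd controlled form $\beta_j$ with $d\beta_j=u\,dA$ on $B_j$.

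On the half $|z_0|>1/R$ of the first annulus, the form
$$\beta_0=2\lambda^{-1}\big(1-\cos(\lambda^{1/2}x)\big)\,dy$$
has the same properties.

On each half-annulus $1/R<|z_j|<2/R$, the form $\beta_j-\beta_{j+1}$ is closed and odd. There $\iota$ is a rotation, so the period vanishes, and the form equals $d\gamma_j$ for an odd function $\gamma_j$. On each circle $|z_j|=\text{const}$, this function has a zero and $W$ varies by a bounded factor. Hence $\gamma_j$ is controlled. With a radial cutoff $\chi$, the forms $\beta_{j+1}+d(\chi\gamma_j)$ join the $\beta_j$ into the required $\beta$.

**Step 4: correcting the metric.** Let $*$ be the Hodge star of $\mathsf g_0$, and define
$$\eta=*du-\lambda\beta,\qquad \mathsf g=\frac{dA}{du\wedge\eta}\,(du^2+\eta^2).$$
For small $\lambda$, this is a smooth function of the unit covector $du/W$ and of $\lambda\beta/W$, and it equals $\mathsf g_0$ when the latter is zero. The $k$-th derivatives of these two covectors are $O(L^k)$ and $O(\lambda L^k)$. Therefore
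$$\|\mathsf g-\mathsf g_0\|_{C^2}\le C\lambda L^2=Cc_0 .$$
For small $c_0$, the tensor $\mathsf g$ is a smooth metric, comparable to $\mathsf g_0$, with bounded curvature.

By construction, $\mathsf g$ has area form $dA$, and its Hodge star sends $du$ to $\eta$. Since $d\eta=-\lambda u\,dA$, we have $\Delta_{\mathsf g}u=\lambda u$. Where $\beta=\beta_0$, we have $du=2\cos(\lambda^{1/2}x)\,dx$ and $\eta=2\cos(\lambda^{1/2}x)\,dy$, so $\mathsf g=dx^2+dy^2$. Thus $\mathsf g$ extends to $B_0$ as the flat metric, and $\Delta u=\lambda u$ on all of $B_0\cup\dots\cup B_L$.

**Step 5: closing the surface.** This surface has area of order $L$, and $\int_{B_0}u^2\ge1$. On $B_L$,
$$|u|+|du|\le R^{-2L^2}C^L\le e^{-cL^2}.$$
Cutting $u$ off in $B_{L-1}\cap B_L$ and normalizing gives $g$.

Remove $N$ evenly spaced small discs from the flat torus $(\mathbf R/N\mathbf Z)\times(\mathbf R/\mathbf Z)$. Attach a copy of our surface at each hole, along the free annulus of $B_L$, and patch the metrics with a cutoff. The curvature is bounded and unit balls have volume bounded below, so the injectivity radius is bounded below [16]. A ball of radius $t\ge1$ meets $O(t)$ copies, each in area $O(t)$. This gives the volume growth bound and completes the proof. ∎

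## B Proof of the uncertainty principle (Theorem 1)

We begin with local estimates under Assumption 1. Balls of a fixed radius have harmonic coordinates in which the metric is uniformly elliptic and uniformly Lipschitz [17]. Iterating interior $W^{2,q}$ estimates and Sobolev embeddings gives $r_0=r_0(m)>0$ such that
$$\sup_{B(x,r_0)}(|g|+|\nabla g|)\le C\sum_{k=0}^m\|\Delta^kg\|_{L_2(B(x,1))}.\tag{4}$$
Applying this to bandlimited functions, after dilating the metric, gives
$$\sum_{\lambda_\ell\le\Lambda}u_\ell(x)^2\le C\Lambda^{m/2}\qquad(\Lambda\ge1).\tag{5}$$
In particular, $d_\Omega\le Cp$.

For small $r$, take a maximal $r$-separated set $\{x_j\}$. Partition $\mathcal M$ into its Voronoi *cells* $Q_j$, so that $B(x_j,r/2)\subset Q_j\subset B(x_j,r)$. Two cells are *adjacent* if their centers are within distance $2r$. This defines a connected graph of bounded degree. Put
$$\|g\|_*^2=\sum_j\operatorname{vol}(Q_j)\sup_{Q_j}g^2\ \ge\ \|g\|^2 .$$
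Given points $y_j\in Q_j$, let $Ig=\sum_jg(y_j)1_{Q_j}$. Summing (4) over the cells gives
$$\|g-Ig\|_*\le Cr\|(1+\Delta)^mg\|,\tag{6}$$
with $C$ independent of $r$.

Write $\operatorname{sinc}s=(\sin s)/s$ and $\Pi_0=\operatorname{sinc}(\sqrt\Delta/2m)^{2m}$. The operator $(1+\Delta)^m\Pi_0$ has norm at most $C$. We now fix a small $r=r(m)$ for which
$$\|(1-I)\Pi_0g\|_*\le\tfrac14\|g\|\quad\text{for all }g\in L_2.\tag{7}$$
By finite propagation speed [16], the operator $\operatorname{sinc}(b\sqrt\Delta)^k$ enlarges supports by a distance of at most $kb$.

Finally, let $\mu_j(f)$ be the least $t$ such that $|f|\le t$ on at least half of $Q_j$. We prove the following stronger form of Theorem 1, which allows many gaps at once.

**Lemma 2.** *There is $C_1$ such that the following holds with $\Phi(L)=\Phi_m(C_1L)$. Suppose there are at least $L$ cells, and a set $S$ of cells meets every connected set of $L$ cells. Then every $f\in\mathcal H$ satisfies*
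$$\sum_{j\in S}\mu_j(f)^2\ge e^{-\Phi(L)}\|f\|^2 .$$

For surfaces, it rests on a lower bound for high powers of the Laplacian.

**Lemma 3.** *Let $m=2$ and $L\ge C$. Let $\mathcal D\subset\mathcal M$ be an open set of area at most $L$ whose complement contains a ball of radius $r$. If $k\ge CL^2/\log L$, then*
$$\|\Delta^kg\|\ge2^k\|g\|\qquad\text{for all }g\in C_c^\infty(\mathcal D).$$

*Proof of Theorem 1.* Let $S$ consist of the cells with at most a quarter of their volume in $E$. At most $CL$ cells lie outside $S$. For $j\in S$, we have $\mu_j(f)^2\le C\int_{Q_j\setminus E}f^2$. Part 1 now follows from Lemma 2.

For part 2, dilate the manifold of Lemma 1 by a large factor depending on $m$ and $\epsilon$. Assumptions 1 and 2 then hold with $\Omega=1$, and $\lambda\le1/2$. Renormalize $g$, and let $P$ be the orthogonal projection onto $\mathcal H$. The spectral theorem gives
$$\|g-Pg\|\le2\|(\Delta-\lambda)g\|\le2e^{-\Phi_m(cL)}.\tag{8}$$
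Take $f=Pg$ and $E=\operatorname{supp}g$, and adjust $L$ by a constant factor. ∎

### B.1 Proofs of key lemmas

*Proof of Lemma 3.* After shrinking $\mathcal D$ around the support of $g$, we may assume that its boundary is smooth.

**A weight.** Every smooth open set $U\subset\mathcal D$ satisfies
$$\operatorname{length}(\partial U)^2\ge c\min(1,\operatorname{vol}U).$$
Indeed, some $r$-ball misses $U$. If $U$ fills at least half of another $r$-ball, then by connectedness it fills exactly half of some $r$-ball, and we apply the relative isoperimetric inequality there. Otherwise we apply that inequality in every $B(x_j,r)$ and sum.

Let $\tau\ge0$ solve $\Delta\tau=1$ in $\mathcal D$ with zero boundary values. Put $V(t)=\operatorname{vol}\{\tau>t\}$. As in [18], the coarea formula, the divergence theorem and Cauchy–Schwarz give, for almost every $t<\max\tau$,
$$c\min(1,V)\le\operatorname{length}(\{\tau=t\})^2\le-VV' .$$
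Hence $\max\tau\le C\int_0^L\max(1,s)\,ds\le CL^2$. The weight $\varphi=-4\tau$ therefore satisfies $-CL^2\le\varphi\le0$ and $\operatorname{div}\nabla\varphi=4$.

**A Carleman estimate.** For real $v\in C_c^\infty(\mathcal D)$, integration by parts gives
$$4\int v^2e^{2\varphi}=-\int\big(2v\nabla v\cdot\nabla\varphi+2v^2|\nabla\varphi|^2\big)e^{2\varphi}\le\frac12\int|\nabla v|^2e^{2\varphi}.$$
Multiplying the metric by $e^{-2\varphi}$ changes the Gauss curvature $K\ge-1$ to $e^{2\varphi}(K+4)$. In any metric on a surface, Bochner's formula and $|\nabla^2v|^2\ge\frac12(\Delta v)^2$ give $\int(\Delta v)^2\ge2\int K|\nabla v|^2$. Applying this in the new metric and rewriting it in the original one gives
$$\int(\Delta v)^2e^{2\varphi}\ge6\int|\nabla v|^2e^{2\varphi}.$$
Together, these show that $\|e^\varphi\Delta v\|\ge5\|e^\varphi v\|$, and this extends to complex $v$. Consequently,
$$\|e^\varphi(\Delta-z)v\|\ge\|e^\varphi v\|\qquad(z\in\mathbf C,\ |z|\le4).\tag{9}$$

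**An approximate equation for $g$.** Suppose that $\|g\|=1$ and $\|\Delta^kg\|<2^k$. Hölder's inequality for the spectral measure gives $\|\Delta^ig\|\le2^i$ for all $i\le k$.

Let $\Lambda=\sqrt L$, and let $P_\Lambda$ be the spectral projection onto $[0,\Lambda]$. By (5), the positive operator $1_{\mathcal D}P_\Lambda1_{\mathcal D}$ has trace at most $CL^{3/2}$. The number $\nu$ of its eigenvalues above $1/2$ is therefore $O(L^{3/2})$, and so $\nu<k$.

By counting dimensions, there is a nonzero polynomial $q$ of degree at most $\nu$ for which $h=q(\Delta)g$ is orthogonal to the corresponding eigenvectors. Normalize it so that $q=q_1q_2$, where
$$q_1(s)=\prod_{|z|\le4}(s-z),\qquad q_2(s)=\prod_{|z|>4}(1-s/z),$$
and $z$ runs over the roots of $q$. The moduli of the coefficients of $q$ sum to at most $5^\nu$. Since $h$ is supported in $\mathcal D$, we have $\|P_\Lambda h\|^2\le\frac12\|h\|^2$. Thus
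$$\|h\|\le\sqrt2\,\Lambda^{-(k-\nu)}\|\Delta^{k-\nu}h\|\le\sqrt2\,\Lambda^{-(k-\nu)}5^\nu2^k .$$

On the other hand, $\|\Delta g\|\le2$ implies that the spectral projection of $g$ onto $[0,3]$ has norm at least $1/2$. On that interval, $|q_2|\ge4^{-\nu}$. Applying (9) to each factor of $q_1$ gives
$$\|h\|\ge\|e^\varphi h\|\ge\|e^\varphi q_2(\Delta)g\|\ge\tfrac12e^{-CL^2}4^{-\nu}.$$
Comparing the two bounds, we get $k\log(\Lambda/2)\le CL^2+C\nu\log\Lambda\le C'L^2$. This contradicts the hypothesis on $k$ if its constant is large enough. ∎

*Proof of Lemma 2.* We use the following case of [9, Theorem 5.1]. Let $F$ solve $\operatorname{div}(A\nabla F)=0$ in a bounded domain $U\subset\mathbf R^{m+1}$, where $A$ is symmetric, uniformly elliptic and Lipschitz. Let $E,K\subset U$ be at distance at least $b$ from $\partial U$. Suppose $E$ lies in a hyperplane and has $m$-dimensional measure at least $b$. Then
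$$\sup_K|\nabla F|\le C\big(\sup_E|\nabla F|\big)^\theta\big(\sup_U|\nabla F|\big)^{1-\theta},$$
where $C$ and $\theta\in(0,1)$ depend only on $U$, $b$, and the ellipticity and Lipschitz constants.

Let $\|f\|=1$. The function $F(\cdot,t)=\Delta^{-1/2}\sinh(t\sqrt\Delta)f$ is harmonic on $\mathcal M\times\mathbf R$, and $|\nabla F(x,0)|=|f(x)|$. Let $b_j$ be the supremum of $|\nabla F|$ on $B(x_j,r_0)\times[-1,1]$. Interior estimates give
$$\sum_jb_j^2\le C\|F\|^2_{L_2(\mathcal M\times[-2,2])}\le C.$$
In harmonic coordinates, the quoted theorem gives $\sup_{B(x_j,3r)}|f|\le C\mu_j^\theta b_j^{1-\theta}$. By Hölder's inequality, for any set $S'$ of cells,
$$\sum_{j\in S'}\sup_{B(x_j,3r)}f^2\le C\Big(\sum_{j\in S'}\mu_j^2\Big)^\theta.\tag{10}$$

The ball $B(x_j,3r)$ contains every cell adjacent to $Q_j$, and every cell is within $L-1$ steps of $S$. Applying (10) $L$ times gives $1\le C(\sum_{j\in S}\mu_j^2)^{\theta^L}$. This proves the lemma for $m\ge3$, and for $m=2$ when $L$ is bounded.

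Now let $m=2$ and let $L$ be large. The cells meeting any one component of $\mathcal M\setminus\bigcup_{j\in S}\overline B(x_j,r)$ form a connected set disjoint from $S$. Each component therefore has area at most $CL$, so Lemma 3 applies to all of them with $k=\lceil CL^2/\log L\rceil\ge3$. Set
$$O=\bigcup_{j\in S}B(x_j,3r),\qquad\delta=\|f1_O\|,\qquad g=\operatorname{sinc}\Big(\frac{r\sqrt\Delta}{2k}\Big)^{2k}(f-f1_O).$$
The multiplier takes values in $[0,1]$ and is at least $1/2$ on the spectrum of $f$. Its product with $\Delta^k$ has norm at most $(2k/r)^{2k}$.

The function $g\in W^{2k,2}$ vanishes on $B(x_j,2r)$ for each $j\in S$. By approximation, we can apply Lemma 3 on each component and sum the squares. This gives
$$2^k(\tfrac12-\delta)\le2^k\|g\|\le\|\Delta^kg\|\le1+(2k/r)^{2k}\delta .$$
Hence $\delta\ge(2k/r)^{-2k}\ge e^{-CL^2}$. Together with (10), this completes the proof. ∎

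## C Proof of the lower bound (Theorem 2)

Choose $L\le C\Phi_m^{-1}(\log p)$ so that the error in Lemma 1 is at most $\eta=p^{-a-4}$. Here and below, constants may depend on $\epsilon$ and $a$. Choose $N\asymp p/L$ so that the dilation giving the manifold volume $p$ is bounded, but large enough for Assumptions 1 and 2 and for (8).

Keep $\lceil\sqrt p\rceil$ of the disjoint sets, and call them $A_i$. Each has volume at most $v=CL$ and supports a unit function $g_i$. The functions $f_i=Pg_i$ satisfy $\|f_i-g_i\|\le2\eta$ and $\|f_i\|\ge1/2$. For small $c$, the hypothesis gives $n\le p\log p/(8v)$.

Each $A_i$ contains no sample with probability at least $e^{-2nv/p}\ge p^{-1/4}$. Occupancy numbers of disjoint sets are negatively associated [19]. So some $A_i$ is empty with probability at least $1-\exp(-p^{1/4})$. Also, for large $p$,
$$\mathbf E\sum_i\sum_{k=1}^n(f_i-g_i)(X_k)^2\le4\eta^2\lceil\sqrt p\rceil\frac np\le\frac{p\eta^2}{16}.$$
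By Markov's inequality, the double sum is at most $p^2\eta^2/4$ with probability at least $1-1/(4p)$. If $A_i$ is empty, then $g_i$ vanishes at every sample. Thus, with probability at least $1-1/(2p)$, the operator $G$ has an eigenvalue at most $\tau=p^2\eta^2=p^{-2a-6}$.

Draw $f^*$ from the Gaussian prior on $\mathcal H$ with covariance $\sigma^2\tau^{-1}$ times the identity. The posterior is Gaussian with covariance $\sigma^2(\tau+G)^{-1}$. On the event above, its variance in some unit direction is at least $\sigma^2/(2\tau)$. For any estimator, the posterior probability that $\|\hat f-f^*\|^2\le p^{a+1}\sigma^2$ is then at most
$$2p^{(a+1)/2}\sqrt\tau\le2p^{-3}.$$
So the claimed error occurs with probability at least $1-1/p$ under the prior, and hence for some fixed $f^*$. ∎

## D Proof of the upper bound (Theorem 3)

Let $\rho=n/p$, so that $\mathbf EG$ is $\rho$ times the identity. Let $\mathcal N(t)$ be the number of eigenvalues of $G$ that are at most $t$.

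By (5), each rank-one term of $G$ has norm at most a constant $K$. The matrix Chernoff estimate in trace form [3, Lemmas 3.5.1 and 5.4.1] states that
$$\mathbf E\operatorname{tr}e^{-sG}\le d_\Omega\exp\big(-\rho(1-e^{-sK})/K\big)\qquad(s>0).$$
Taking $s=(\log2)/K$ gives
$$\mathbf E\,\mathcal N(\rho/2)\le d_\Omega e^{-c\rho}.\tag{11}$$

The next lemma shows that very small eigenvalues are much rarer. We use $\Phi$ from Lemma 2, enlarging $C_1$ if necessary.

**Lemma 4.** *There are $c_1,c_2>0$ such that the following holds. Suppose that $\rho\ge C$, that there are at least $L$ cells, and that every ball of radius $30\Phi(L)^2$ has volume at most $e^{c_1\rho}$. Then*
$$\mathbf E\,\mathcal N\big(e^{-2\Phi(L)}\big)\le d_\Omega\exp\big(2\Phi(L)-c_2\rho L\big).$$

*Proof of Theorem 3.* For bounded $p$, the result follows from (11), so let $p$ be large. Define
$$L_*=\begin{cases}\lfloor(4C_1)^{-1}\log\log p\rfloor,&m\ge3,\\ \lceil(\log p)^{1/2}\rceil,&m=2\text{ with Assumption 2},\\ \lceil(\log p)^{1/5}\rceil,&m=2\text{ without it}.\end{cases}$$
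Balls of radius $R$ always have volume at most $Ce^{(m-1)R}$. In the three cases, the logarithm of the volume of a ball of radius $30\Phi(L_*)^2$ is therefore at most $C\sqrt{\log p}$, $CD\log\log p$ and $C(\log p)^{4/5}$, respectively.

If the constant in the hypothesis on $n$ is large enough, Lemma 4 applies for all $1\le L\le L_*$. For these $L$ we also have
$$4\Phi(L+1)\le\tfrac12c_2\rho L,\qquad\log d_\Omega\le\tfrac14c_2\rho L_* .$$
Hence $\mathcal N(e^{-2\Phi(L_*)})=0$ with probability at least $1-e^{-c_2\rho/4}$. On that event,
$$\operatorname{tr}G^{-1}\le\frac{2d_\Omega}\rho+e^{2\Phi(1)}\mathcal N(\rho/2)+\sum_{L=1}^{L_*-1}e^{2\Phi(L+1)}\mathcal N\big(e^{-2\Phi(L)}\big).$$
By (11) and Lemma 4, the terms after the first have total expectation at most $Cd_\Omega e^{-c\rho}$. They exceed $d_\Omega/\rho$ with probability at most $C\rho e^{-c\rho}$. Thus $\operatorname{tr}G^{-1}\le3d_\Omega/\rho$ with the stated probability, and (1) gives the result. ∎

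### D.1 Proof of the key lemma

*Proof of Lemma 4.* Write $\Phi=\Phi(L)$ and $J=\lceil2\Phi\rceil$. Split the sample locations into independent parts $X'$ and $X''$, each of size at least $n/3$. We use $X'$ to confine functions with small $G(f)$ to a space whose local dimension is small. We then use $X''$ to test that space. The constants below do not depend on $C_1$ or $J$.

**Reconstruction from $X'$.** Define the polynomial $b(t)=\mathbf P(\operatorname{Bin}(J,t)\ge J/2)$, and let $\Pi=b(\Pi_0)$. Markov's inequality gives $0\le b(t)\le2t$ on $[0,1]$. For $t\ge0.95$,
$$0\le1-b(t)\le\big(4t(1-t)\big)^{J/2}\le2^{-J}.$$
Since $\Pi_0\ge1-1/(12m)\ge0.95$ on $\mathcal H$, we have $\|f-\Pi f\|\le2^{-J}\|f\|$ there.

Call a cell *empty* if it contains no point of $X'$. In the definition of $I$, take $y_j\in X'$ whenever $Q_j$ is not empty, and $y_j=x_j$ otherwise. By (7), the operator $T=(1-I)\Pi$ satisfies
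$$\|Tg\|_*\le\tfrac12\|g\|\le\tfrac12\|g\|_* .$$
It enlarges supports by at most $J+2r$. Hence the functions
$$g_j=\sum_{k=0}^{J-1}T^k1_{Q_j}$$
are supported in $B(x_j,2J^2)$, and they depend only on $X'$.

For $f\in\mathcal H$ with $\|f\|=1$, we have the identity
$$f=T^Jf+\sum_{k=0}^{J-1}T^k\big(If+(1-I)(f-\Pi f)\big).$$
The nonempty cells contribute at most $C\sqrt{G(f)}$ to $\|If\|_*$. We bound $(1-I)(f-\Pi f)$ by (6). It follows that
$$\tilde f=\sum_{Q_j\text{ empty}}f(y_j)g_j\qquad\text{satisfies}\qquad\|f-\tilde f\|_*\le C\big(2^{-J}+\sqrt{G(f)}\big).\tag{12}$$

**Testing with $X''$.** Let $\mathcal V=\operatorname{span}\{g_j:Q_j\text{ empty}\}$. We identify a set of cells with its union. Call a connected set $A$ of $L$ cells *good* if every $g\in\mathcal V$ satisfies
$$|g|\le\max_{X''\cap A}|g|\quad\text{on at least half of }A,$$
where an empty maximum is zero. We claim that each $A$ is good with probability at least $1-e^{-c\rho L}$.

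By the volume hypothesis, at most $Ce^{c_1\rho}$ cells have centers within $2J^2$ of $A$. Any given $L$ cells are all empty with probability at most $e^{-c\rho L}$. If $c_1$ is small, a union bound shows that fewer than $L$ of these nearby cells are empty, except with probability $e^{-c\rho L}$. Condition on such an $X'$. The restriction of $\mathcal V$ to $A$ then has dimension at most $L$.

Each set $\{x\in A:|g(x)|>t\}$ is a union of two positivity sets of functions in a space of dimension at most $L+1$. These sets therefore form a class of VC dimension at most $v=\lceil CL\rceil$.

Except with probability $e^{-c\rho L}$, the number $\nu$ of points of $X''$ in $A$ is at least $c\rho L$. Given $\nu$, these points are i.i.d. and uniform in $A$. By the $\epsilon$-net theorem [8], the probability that they miss some set of the class with relative volume above $1/2$ is at most
$$2(2e\nu/v)^v\,2^{-\nu/4}\le2^{-\nu/8},$$
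since $\nu/v\ge c\rho$ is large. The points always miss $\{|g|>\max_{X''\cap A}|g|\}$, so this proves the claim.

Let $U$ be the union of the connected sets of $L$ cells that are not good. The graph has bounded degree, so each cell belongs to at most $C^L$ connected sets of size $L$. Since $\rho$ is large,
$$\mathbf P(x\in U)\le e^{-c_2\rho L}\qquad\text{for every }x.\tag{13}$$

**Counting eigenvalues.** Fix the sample, and let $f\in\mathcal H$ have $\|f\|=1$ and $G(f)\le e^{-2\Phi}$. Put
$$e_j=\sup_{Q_j}|f-\tilde f|+\max_{X''\cap Q_j}|f| .$$
By (12), $\sum_je_j^2\le Ce^{-2\Phi}$.

If $A$ is good, applying the definition to $\tilde f$ shows that $|f|\le2\max_{j\in A}e_j$ on at least half of $A$. Thus some cell $Q_i$ of $A$ has $\mu_i(f)\le2\max_{j\in A}e_j$. Choose one such cell for each good $A$. Let $S$ consist of these cells together with all cells of $U$.

The set $S$ meets every connected set of $L$ cells. On the cells of $U$, we use the bound $\mu_i(f)^2\le C\int_{Q_i}f^2$. Lemma 2 gives
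$$e^{-\Phi}\le\sum_{i\in S}\mu_i(f)^2\le C^Le^{-2\Phi}+C\int_Uf^2 .$$
Since $\Phi\ge C_1L$ and $C_1$ is large, this forces $\int_Uf^2\ge e^{-2\Phi}$.

Finally, sum over an orthonormal set of eigenvectors of $G$ with eigenvalues at most $e^{-2\Phi}$. We obtain
$$\mathcal N(e^{-2\Phi})\le e^{2\Phi}\int_U\sum_{\lambda_\ell\le1}u_\ell^2 .$$
Taking expectations and using (13) proves the lemma. ∎
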